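\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Elementary proofs of PINN error and residual estimates\\ in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the PINN error estimate of Gao and Zakharian directly from the triangle inequality, in a sharper form and without smoothness of the norm. We also give a short proof of the $W^{\sigma,p}$ approximation theorem behind their residual bounds, using neither the Bramble--Hilbert lemma nor a Poincar\'e inequality.
\end{abstract}

\section{Introduction}

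A physics-informed neural network (PINN) is trained by making the residuals of a differential equation small. To justify the method, one has to show that small residuals force a small error, and that networks with small residuals exist.

S.~Mishra and R.~Molinaro \cite{MM} treated the first question by energy estimates. In \cite{GZ}, J.~Gao and Y.~Zakharian carried this approach over to nonlinear equations in $\mathbb{R}$-smooth Banach spaces. Their main result is the parabolic-type estimate \cite[Theorem~1]{GZ}. They develop a calculus for a form built from the Lumer--Giles semi-inner product, differentiate the $p$-th power of the error, absorb the residual by the Young inequality, and apply the Gr\"onwall--Bellman lemma.

Their answer to the second question is an approximation theorem for tanh networks \cite[Theorem~6]{GZ}. It rests on a much longer chain: a nonlinear projection onto constants, three sharp Poincar\'e inequalities for convex domains, Riesz--Thorin interpolation, a Bramble--Hilbert lemma obtained by Verf\"urth's recursion, and finally the network construction of T.~De~Ryck et al.\ \cite{DJM,DLM}.

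This note has two goals.
\begin{enumerate}
\item To prove the main estimate from the definitions alone. We subtract the accumulated residual from the error \emph{before} taking the $p$-th power, so that nothing is left to absorb and one integration suffices. The original argument is already short once its calculus is available. What we save is that calculus and the absorption step, and with them the smoothness assumption and an exponential factor in time.
\item To prove the approximation theorem without the chain above. We write the approximation error as an average of translated Taylor remainders and apply the Minkowski inequality. The widths are those of \cite{GZ}, the weights are smaller, and the logarithmic factor disappears.
\end{enumerate}

The ingredients have a history. Differentiating a Banach norm along a curve goes back at least to T.~Kato \cite{Kato}, and our scalar argument is a variant of the Ou-Iang inequality (compare \cite[Lemme~A.5]{Brezis}). Without a boundary term, it is the classical defect estimate for one-sided Lipschitz equations, applied to PINNs for ODEs in \cite{HAB}; see \cite{HU} for linear semigroups. In the second part, the architecture is that of \cite{DLM}; see also \cite{GR}. We use averaged Taylor polynomials \cite{DS}, glued as in the partition of unity method \cite{MB}. In degree zero this is essentially a Kantorovich neural network operator \cite{CS}. Producing monomials from differences of the activation is standard \cite{Mhaskar}, and Richardson extrapolation is used for a similar purpose in \cite{TT}. Rates without logarithms are known by other methods, with unspecified constants \cite{BD,Mhaskar}.

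Section~\ref{prelim} contains the definitions. Section~\ref{error} proves the main estimate. Section~\ref{residuals}, which is independent of both, proves the approximation theorem. No result of \cite{GZ}, \cite{DJM} or \cite{DLM} is used.

\section{Preliminary}\label{prelim}

Throughout, $X$ and $Y$ are real or complex Banach spaces, and $I=(0;T)$. In Sections~\ref{prelim} and~\ref{error}, $1<p<\infty$ and $1\le q<\infty$.

\subsection{Real $p$-form}

\begin{definition}
For $\chi,y\in X$, the \emph{real $p$-form} is
\begin{equation}\label{form}
\langle\chi,y\rangle_p:=\|y\|^{p-1}\lim_{s\downarrow0}\frac{\|y\|-\|y-s\chi\|}{s}.
\end{equation}
\end{definition}

The limit exists because the norm is convex. The space is called \emph{$\mathbb{R}$-smooth} if the corresponding two-sided limit exists for all $\chi$ and all $y\ne0$. In that case (\ref{form}) is the form used in \cite{GZ}, as written in Remark~3 there.

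\subsection{Submonotone operators}

Let $A:\mathcal{D}(A)\to X$ and $B:\mathcal{D}(B)\to Y$ be possibly nonlinear, let $\mathcal{M}\subset\mathcal{D}(A)\subset\mathcal{D}(B)\subset X$, and let $\psi:\mathcal{D}(A)\times\mathcal{M}\to\mathbb{R}$. The following notions are from \cite{GZ}.

\begin{definition}
The operator $-A$ is \emph{$(p,\psi)$-submonotone on $\mathcal{M}$} if, for some function $\Lambda\ge0$,
\[
\langle A(\chi)-A(y),\chi-y\rangle_p\le\psi(\chi,y)+\Lambda(\chi,y)\|\chi-y\|^p,
\qquad\chi\in\mathcal{D}(A),\ y\in\mathcal{M}.
\]
The function $\psi$ is \emph{subordinate to $B$ on $\mathcal{M}$} if, for the same $\chi$ and $y$,
\[
|\psi(\chi,y)|\le\gamma(\chi,y)\,\rho(B(\chi)-B(y)),
\]
where $\gamma\ge0$ and $\rho:Y\to[0;\infty)$ is continuous with $\rho(0)=0$.
\end{definition}

\section{PINN's error estimation}\label{error}

Let $w$ solve the parabolic-type problem
\begin{equation}\label{problem}
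\frac{dw}{dt}=A(t)(w),\qquad w(0)=w_0,\qquad B(t)(w)=0,
\end{equation}
and let $w_\theta$ be a neural network. Both are taken in $C(\overline I;X)\cap C^1(I;X)$, with values in $\mathcal{D}(A(t))$ for $t\in I$. The residuals and the total error are
\[
\mathcal{R}_{eq}=\frac{dw_\theta}{dt}-A(t)(w_\theta),\quad
\mathcal{R}_{in}=w_\theta(0)-w_0,\quad
\mathcal{R}_{bn}=B(t)(w_\theta),\quad
\mathcal{E}=\|w_\theta-w\|^q_{L^q(I;X)}.
\]

\begin{theorem}\label{main}
For each $t$, let $-A(t)$ be $(p,\psi(t))$-submonotone and $\psi(t)$ be subordinate to $B(t)$ on $\operatorname{Ker}B(t)\cap\mathcal{D}(A(t))$, with $\rho$ independent of $t$. Write $\Lambda(t)$ and $\gamma(t)$ for the coefficients at $(w_\theta(t),w(t))$, and assume $\Lambda\in L^1(I)$, $\gamma\in C(\overline I)$. Put
\[
\mathcal{C}=\|\mathcal{R}_{eq}\|^p_{L^p(I;X)}+\|\mathcal{R}_{in}\|^p+p\|\gamma\|_{C(\overline I)}\|\rho(\mathcal{R}_{bn})\|_{L^1(I)},
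\qquad L(t)=\int_0^t\Lambda .
\]
Then
\begin{equation}\label{pointwise}
\|w_\theta(t)-w(t)\|\le\mathcal{C}^{\frac1p}(1+t)^{\frac{p-1}{p}}e^{L(t)},\qquad t\in\overline I .
\end{equation}
In particular,
\begin{equation}\label{total}
\mathcal{E}\le\mathcal{C}^{\frac qp}\,\frac{p\bigl(e^{\frac{q(p-1)T}{p}}-1\bigr)}{q(p-1)}\,e^{q\|\Lambda\|_{L^1(I)}} .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\mathcal{C}<\infty$. Put $\hat w=w_\theta-w$, $f=\|\hat w\|$, $r=\|\mathcal{R}_{eq}\|$ and $g=\gamma\rho(\mathcal{R}_{bn})$. The function $f$ is locally Lipschitz on $I$. By the triangle inequality, as $s\downarrow0$,
\[
f(t-s)\ge\bigl\|\hat w(t)-s\bigl(A(t)(w_\theta)-A(t)(w)\bigr)\bigr\|-sr(t)-o(s).
\]
So (\ref{form}) and the hypotheses give $f'\le r+\Lambda f+gf^{1-p}$ almost everywhere on $\{f>0\}$. Now let
\[
v(t)=e^{-L(t)}f(t)-\int_0^tr .
\]
Since $v\le f$ and $e^{-L}\le1$, we have $v'\le gv^{1-p}$ almost everywhere on $\{v>0\}$. Thus $(v_+^p)'\le pg$ almost everywhere on $I$, where $v_+=\max\{v,0\}$. The function $v_+^p$ is locally absolutely continuous on $I$ and continuous on $\overline I$, so integration yields
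\[
e^{-L(t)}f(t)\le\Bigl(\|\mathcal{R}_{in}\|^p+p\int_0^tg\Bigr)^{\frac1p}+\int_0^tr\le(1+t)^{\frac{p-1}{p}}\mathcal{C}^{\frac1p}.
\]
The last step is the H\"older inequality on $[0;t]$ with one atom of mass $1$ adjoined. This proves (\ref{pointwise}). For (\ref{total}), use $1+t\le e^t$ and integrate the $q$-th power.
\end{proof}

\begin{remark}
For $\mathbb{R}$-smooth $X$, estimate (\ref{total}) is \cite[Theorem~1]{GZ}, with the same constant. The explicit training-error bound of \cite[Corollary~1]{GZ} follows by inserting the assumed quadrature bounds into $\mathcal{C}$.
\end{remark}

\begin{example}
The factor $(1+t)^{(p-1)/p}$ is optimal. Take $X=Y=\mathbb{R}$, $A=B=0$, $\psi=\Lambda=\gamma=0$, $w=0$ and $w_\theta=1+t$. Then $\mathcal{C}=1+T$, and (\ref{pointwise}) is an equality at $t=T$.
\end{example}

\section{PINN's residuals upper bound}\label{residuals}

Residual bounds come from approximating the solution together with its derivatives. Let $1\le p<\infty$, let $m\ge2$, $\sigma\ge3$ and $N>5$ be integers, and let $\Omega=\prod_{j=1}^m[a_j;b_j]$ with integers $a_j<b_j$. Put $h=1/(N-1)$ and cut $\Omega$ into cubes $\Delta$ of side $h$. A \emph{neuron} is tanh of an affine function, and the word \emph{weights} includes biases. Our Sobolev norms are listed in Appendix~\ref{app}.

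We begin with an exact partition of unity whose derivatives are all controlled by one kernel,
\[
K(v)=\prod_{j=1}^m\min\{1,e^{11(1-|v_j|)}\}.
\]

\begin{lemma}\label{partition}
There are functions $\Phi_\Delta(x)=\prod_{j=1}^m\varphi_{\Delta,j}(x_j)$ with $\sum_\Delta\Phi_\Delta=1$ and
\begin{equation}\label{kernel}
|\partial^\beta\Phi_\Delta(x)|\le\Bigl(\frac{11}{h}\Bigr)^{|\beta|}K\Bigl(\frac{x-z}{h}\Bigr),
\qquad x\in\Omega,\ z\in\Delta,\ |\beta|\le2 .
\end{equation}
The factors satisfy $|\varphi_{\Delta,j}^{(l)}|\le(11/h)^l$ for $l\le2$. They are affine combinations, with coefficients bounded by $1$, of a common set of at most $\sum_j(b_j-a_j)(N-1)$ neurons with weights $O(N)$.
\end{lemma}

\begin{proof}
Let $\lambda=11/h$ and $S(t)=\frac12(1+\tanh\frac t2)$. Then
\[
S'=S(1-S)\le\min\{\tfrac14,e^{-|t|}\},\qquad S''=(1-2S)S',\qquad S'''=(1-6S')S',
\]
so $|S''|,|S'''|\le S'$. For a grid interval $E\subset[a_j;b_j]$, let $E^*=E$, except that the first interval is extended to $-\infty$ and the last to $+\infty$. Put
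\[
\varphi_E(t)=\lambda\int_{E^*}S'(\lambda(t-\tau))\,d\tau .
\]
These functions are positive and sum to $1$. Evaluating the integral expresses them through the neurons $\tanh(\lambda(t-t_k)/2)$ at the interior grid points $t_k$. Differentiating under the integral gives $|\varphi_E^{(l)}|\le\lambda^l\varphi_E$ for $l\le2$. Finally, for $t\in[a_j;b_j]$ and $z\in E$,
\[
\varphi_E(t)\le e^{-\lambda\operatorname{dist}(t,E)}\le\min\{1,e^{\lambda(h-|t-z|)}\}.
\]
Take $\varphi_{\Delta,j}=\varphi_E$, where $E$ is the $j$-th side of $\Delta$.
\end{proof}

For $y\in W^{\sigma,p}(\Omega)$, define
\[
T_zy(x)=\sum_{|\iota|<\sigma}\frac{\partial^\iota y(z)}{\iota!}(x-z)^\iota,\qquad
P_\Delta=h^{-m}\int_\Delta T_zy\,dz,\qquad
Qy=\sum_\Delta P_\Delta\Phi_\Delta .
\]
The next estimate takes the place of the Bramble--Hilbert lemma. It treats near and distant cubes at once.

\begin{statement}\label{quasi}
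For $|\alpha|\le2$,
\[
\|\partial^\alpha(y-Qy)\|_{L^p(\Omega)}\le2.8^m\Bigl(\frac{0.9\sqrt m}{N}\Bigr)^{\sigma}(10N)^{|\alpha|}\,|y|_{W^{\sigma,p}(\Omega)} .
\]
\end{statement}

\begin{proof}
The operator $Q$ is bounded on $W^{\sigma,p}(\Omega)$, so by density we may take $y$ smooth. Since $\sum_\Delta\Phi_\Delta=1$,
\begin{equation}\label{average}
y(x)-Qy(x)=h^{-m}\sum_\Delta\int_\Delta\Phi_\Delta(x)\,(y-T_zy)(x)\,dz .
\end{equation}
For $\beta\le\alpha$, put $s=\sigma-|\alpha-\beta|\ge1$ and $R_\beta(x,z)=\partial_x^{\alpha-\beta}(y-T_zy)(x)$. This is a Taylor remainder of $\partial^{\alpha-\beta}y$. Hence, for $x\in\Omega_v:=\Omega\cap(\Omega+hv)$,
\[
R_\beta(x,x-hv)=\sum_{|\iota|=s}\frac{(hv)^\iota}{\iota!}\int_0^1st^{s-1}\,\partial^{\alpha-\beta+\iota}y(x-thv)\,dt .
\]
For fixed $v$ and $t$, the derivative of $y$ is merely translated, and $x-thv\in\Omega$ by convexity. Writing $|v|_1=\sum_j|v_j|$, we get for any $\mu>0$
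\[
\|R_\beta(\cdot,\cdot-hv)\|_{L^p(\Omega_v)}\le\frac{(h|v|_1)^s}{s!}|y|_{W^{\sigma,p}(\Omega)}
\le\Bigl(\frac h\mu\Bigr)^se^{\mu|v|_1-1}|y|_{W^{\sigma,p}(\Omega)} .
\]
Here we used $\tau^se^{-\tau}/s!\le s^se^{-s}/s!\le e^{-1}$ for $\tau\ge0$ and $s\ge1$.

Apply the Leibniz rule to (\ref{average}), insert (\ref{kernel}), and substitute $z=x-hv$. The Minkowski integral inequality in $v$ gives
\[
\begin{aligned}
\|\partial^\alpha(y-Qy)\|_{L^p(\Omega)}
&\le J\sum_{\beta\le\alpha}\binom\alpha\beta\Bigl(\frac{11}{h}\Bigr)^{|\beta|}\Bigl(\frac h\mu\Bigr)^{\sigma-|\alpha-\beta|}|y|_{W^{\sigma,p}(\Omega)}\\
&=J\mu^{-\sigma}(11+\mu)^{|\alpha|}h^{\sigma-|\alpha|}|y|_{W^{\sigma,p}(\Omega)},
\end{aligned}
\]
where
\[
J=\frac1e\int_{\mathbb{R}^m}K(v)e^{\mu|v|_1}dv=\frac1e\Bigl(2\int_0^1e^{\mu t}dt+\frac{2e^\mu}{11-\mu}\Bigr)^m .
\]
Choose $\mu=4/(3\sqrt m)<1$. We have $2\int_0^1e^{\mu t}dt\le1+e^\mu$ by convexity, and $e^\mu\le1+\mu+\frac34\mu^2\le\frac32+\frac54\mu^2$. So the last bracket is at most
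\[
1+1.2e^\mu\le2.8+\frac{8}{3m}\le2.8\Bigl(1+\frac1m\Bigr),
\]
and $J\le2.8^m$. The claim follows from $11+\mu\le12$ and $h\le1.2/N$.
\end{proof}

To turn $Qy$ into a network, we need monomials and products. One lemma provides both.

\begin{lemma}\label{monomials}
There is $\xi\in\mathbb{R}$ with the following property. Let $d\ge1$, $\alpha\in\mathbb{N}_0^k$, $|\alpha|\le d$, $0<\varepsilon\le1$ and $\eta=\varepsilon^{1/d}$. Then some linear combination of the neurons
\[
\tanh(\xi+l\eta\,\omega\cdot u),\qquad1\le l\le d,\quad\omega\in\mathbb{N}_0^k,\ \omega\le\alpha,
\]
with coefficients $O(1/\varepsilon)$ differs from $u^\alpha$ by $O(\varepsilon)$ in $C^2$ on each fixed cube in $\mathbb{R}^k$.
\end{lemma}

\begin{proof}
Each derivative of tanh is a nonzero analytic function and so has countably many zeros. Choose $\xi$ with $\tanh^{(n)}(\xi)\ne0$ for all $n\ge0$. Let $n=|\alpha|$, and let $\tilde u\in\mathbb{R}^n$ list each $u_j$ exactly $\alpha_j$ times. The integral formula for an iterated difference reads
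\[
G(u,\eta):=\sum_{\omega\le\alpha}(-1)^{|\alpha-\omega|}\binom\alpha\omega\frac{\tanh(\xi+\eta\,\omega\cdot u)}{\eta^n\tanh^{(n)}(\xi)}
=u^\alpha\int_{[0;1]^n}\frac{\tanh^{(n)}(\xi+\eta\,t\cdot\tilde u)}{\tanh^{(n)}(\xi)}\,dt .
\]
Thus $G$ extends smoothly to $\eta=0$, with $G(u,0)=u^\alpha$. Its $d$-th difference in $\eta$ is, up to sign,
\[
u^\alpha-\sum_{l=1}^d(-1)^{l-1}\binom dlG(u,l\eta).
\]
By smoothness, this difference and its $u$-derivatives are $O(\eta^d)=O(\varepsilon)$ on the cube. The coefficients of the neurons are $O(\eta^{-n})=O(1/\varepsilon)$.
\end{proof}

\begin{theorem}\label{network}
Let $y\in W^{\sigma,p}(\Omega)$ and $|y|_{W^{\sigma,p}(\Omega)}>0$. For each $N>5$ there is a tanh network $y_{\theta,N}$ whose two hidden layers have widths at most
\[
3\Bigl\lceil\frac\sigma2\Bigr\rceil\binom{\sigma+m-1}{m+1}+\sum_{j=1}^m(b_j-a_j)(N-1)
\qquad\text{and}\qquad
3\Bigl\lceil\frac{m+2}2\Bigr\rceil\binom{2m+1}{m+1}N^m|\Omega|,
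\]
whose weights are $O(N^{\sigma+2m})$, and which satisfies
\begin{equation}\label{rate}
\|\partial^\alpha(y-y_{\theta,N})\|_{L^p(\Omega)}\le3^m\Bigl(\frac{0.9\sqrt m}{N}\Bigr)^{\sigma}(10N)^{|\alpha|}\,|y|_{W^{\sigma,p}(\Omega)},\qquad|\alpha|\le2 .
\end{equation}
\end{theorem}

\begin{proof}
Implied constants do not depend on $N$, $\varepsilon$ or $\Delta$. Write $P_\Delta=c_\Delta F_\Delta$, where $c_\Delta$ is the largest modulus of a coefficient of $P_\Delta$ and the coefficients of $F_\Delta$ lie in $[-1;1]$. By the definition of $P_\Delta$,
\[
\sum_\Delta c_\Delta=O\bigl(h^{-m}\|y\|_{W^{\sigma-1,1}(\Omega)}\bigr)=O(N^m).
\]
Lemma~\ref{monomials} with $d=\sigma-1$ gives approximations $\tilde F_\Delta$ of all the $F_\Delta$ from one common set of neurons. These and the neurons of Lemma~\ref{partition} form the first layer. Lemma~\ref{monomials} with $d=m+1$ gives an approximation $\tilde\Pi$ of $\Pi(u)=u_0u_1\cdots u_m$. Set
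\[
y_{\theta,N}=\sum_\Delta c_\Delta\tilde\Pi(Z_\Delta),\qquad Z_\Delta=(\tilde F_\Delta,\varphi_{\Delta,1},\dots,\varphi_{\Delta,m}).
\]
The maps $Z_\Delta$ send $\Omega$ into a fixed cube, and their derivatives of order $l\le2$ are $O(N^l)$. Since
\[
\tilde\Pi(Z_\Delta)-F_\Delta\Phi_\Delta=(\tilde\Pi-\Pi)(Z_\Delta)+(\tilde F_\Delta-F_\Delta)\Phi_\Delta,
\]
the chain rule gives $\partial^\alpha(y_{\theta,N}-Qy)=O(\varepsilon N^{m+|\alpha|})$ uniformly on $\Omega$. Take $\varepsilon=\varepsilon_0N^{-\sigma-m}$. For a small $\varepsilon_0>0$ independent of $N$, Statement~\ref{quasi} yields (\ref{rate}), because $2.8^m<3^m$. All weights are $O(N^m/\varepsilon)=O(N^{\sigma+2m})$.

It remains to count neurons. There are at most $N^m|\Omega|$ cubes. Each uses $(m+1)2^{m+1}\le(m+1)\binom{2m+1}{m+1}$ neurons of the second layer, which is within the bound. In the first layer, the polynomials use
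\[
(\sigma-1)\binom{\sigma+m-1}{m}=(m+1)\binom{\sigma+m-1}{m+1}
\]
neurons. This is within the bound when $m\le5$.

When $m\ge6$, we move one multiplication to the second layer. Write $F_\Delta=\sum_{j=0}^mx_jF_{\Delta,j}$, with $x_0=1$, $\deg F_{\Delta,j}\le\sigma-2$ and coefficients in $[-1;1]$. Apply the same construction to each of the $m+1$ products $x_jF_{\Delta,j}\Phi_\Delta$ of $m+2$ factors; note that $\deg x_j\le\sigma-2$. The error and weight estimates are unchanged. The polynomials now use $(\sigma-2)\binom{\sigma+m-2}{m}\le\sigma\binom{\sigma+m-1}{m+1}$ neurons, and each cube uses
\[
(m+2)\cdot(m+1)2^{m+2}\le(m+2)\cdot\frac32\binom{2m+1}{m+1}
\]
neurons. Indeed, after cancelling $m+2$, this reads $1792\le2574$ at $m=6$. Each increase of $m$ then multiplies the left side by less than $3$ and the right side by more than $3$.
\end{proof}

We now recover the bound in the form stated in \cite[Theorem~6]{GZ}. For $\nu\in\{0,1,2\}$ and $\delta>0$, its constants are
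\[
\mathcal{A}_\nu=\max_{0\le l\le\nu}c_{\sigma,l,p}(3\sqrt m)^{\sigma-l}|y|_{W^{\sigma,p}(\Omega)},\qquad
\mathcal{B}_{\nu,\delta}=\frac{5\cdot2^{\nu m}\max\{|\Omega|,m\}\max\{\|y\|_{W^{\nu,\infty}(\Omega)},1\}}{3^m\delta\min\{1,\mathcal{A}_\nu\}},
\]
with $c_{\sigma,l,p}$ given by (\ref{constants}) below. Put $\ell_\nu(\delta)=\ln(\mathcal{B}_{\nu,\delta}N^{m+\sigma+2})$.

\begin{corollary}\label{source}
The network of Theorem~\ref{network} has weights $O(N^{m(1+\sigma/2+m/2)})$ and satisfies
\[
\|y-y_{\theta,N}\|_{W^{\nu,p}(\Omega)}\le2^\nu3^m\mathcal{A}_\nu(1+\delta)\,\ell_\nu(\delta)^\nu N^{\nu-\sigma},\qquad\nu\in\{0,1,2\},
\]
for every $\delta\in(0;1]$, and also for every $\delta>1$ with $\ell_\nu(\delta)\ge2$.
\end{corollary}

\begin{proof}
Since $m\ge2$, we have $\sigma+2m\le m(1+\sigma/2+m/2)$. There are $\binom{m+l-1}{l}$ derivatives of order $l$. Hence (\ref{rate}), Lemma~\ref{lower} and $0.9<3/\pi$ give
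\[
\|y-y_{\theta,N}\|_{W^{\nu,p}(\Omega)}\le3^m\mathcal{A}_\nu N^{-\sigma}\sum_{l=0}^\nu(9\sqrt mN)^l\le3^m\mathcal{A}_\nu(10\sqrt m)^\nu N^{\nu-\sigma}.
\]
This settles $\nu=0$. For $\nu\ge1$, we have $\ell_\nu(1)\ge\ln(4^m6^5)\ge m+7\ge5\sqrt m$. If $\delta\le1$, then $\ell_\nu(1)\le\ell_\nu(\delta)$. If $\delta>1$ and $\ell_\nu(\delta)\ge2$, then $\ell_\nu(1)=\ell_\nu(\delta)+\ln\delta\le\sqrt\delta\,\ell_\nu(\delta)$. In both cases, $(10\sqrt m)^\nu\le2^\nu(1+\delta)\ell_\nu(\delta)^\nu$.
\end{proof}

\begin{remark}
The conditions on $|y|_{W^{\sigma,p}(\Omega)}$ and on very large $\delta$ are not written in \cite{GZ}, but conditions of this kind are necessary. For $y=x_1$ and $\nu=0$, the bound would force $y_{\theta,N}=x_1$, whereas a tanh network is analytic and bounded on $\mathbb{R}^m$. For $\nu=1$ and $\ell_1(\delta)<0$, the right side would be negative.
\end{remark}

\section{Conclusion}

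The main estimate of \cite{GZ} comes down to the inequality $(v_+^p)'\le pg$. It holds in every Banach space, with $(1+t)^{(p-1)/p}$ in place of $e^{(p-1)t/p}$. The accompanying approximation theorem follows from Taylor's formula, the Minkowski inequality and finite differences.

We have not revisited the estimates for the other equation types in \cite{GZ}. Nor have we reproved its Bramble--Hilbert lemma on general convex domains, since the approximation theorem no longer needs it.

\appendix
\section{Functional spaces and an auxiliary lemma}\label{app}

We use
\[
|y|_{W^{l,p}(\Omega)}^p=\sum_{|\alpha|=l}\|\partial^\alpha y\|_{L^p(\Omega)}^p,\qquad
\|y\|_{W^{\nu,p}(\Omega)}^p=\sum_{l=0}^\nu|y|_{W^{l,p}(\Omega)}^p .
\]
The following numbers from \cite{GZ} enter only the comparison in Corollary~\ref{source}:
\begin{equation}\label{constants}
c_{\sigma,l,p}=\pi_p^{\sigma-l}\binom{m+l-1}{l}^{\frac1p}\frac{((\sigma-l)!)^{\frac1p}}{\bigl(\lceil\frac{\sigma-l}{m}\rceil!\bigr)^{\frac mp}},\qquad
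\pi_p=\begin{cases}\pi^{\frac2p-2}2^{1-\frac2p},&1\le p<2,\\[2pt]
\dfrac{p\sin(\pi/p)}{2\pi(p-1)^{1/p}},&p\ge2 .\end{cases}
\end{equation}

\begin{lemma}\label{lower}
For $0\le l<\sigma$, we have $c_{\sigma,l,p}\ge\pi^{l-\sigma}\binom{m+l-1}{l}^{1/p}$.
\end{lemma}

\begin{proof}
Let $k=\sigma-l$ and $n=\lceil k/m\rceil$. The integers $2,\dots,k$ contain $m$ disjoint blocks of $n-1$ consecutive integers, each with product at least $n!$. So $k!\ge(n!)^m$, and it suffices to show $\pi_p\ge1/\pi$.

For $p<2$, we have $\pi\,\pi_p=(\pi/2)^{2/p-1}\ge1$. For $p\ge2$ and $x=1/p$, Euler's reflection formula gives $\ln(2\pi_p)=H(x)+H(1-x)$, where $H(x)=x\ln x-\ln\Gamma(1+x)$. Since $H''(x)=1/x-\sum_{i\ge1}(x+i)^{-2}>0$, this sum is smallest at $x=1/2$, where $\pi_2=1/\pi$.
\end{proof}

\end{document}
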